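\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\E}{\mathcal{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\ut}{\widetilde{\mathbf{u}}}
\newcommand{\us}{\bar{\mathbf{u}}_\sigma}
\newcommand{\HH}{\mathbf{H}_0^1(\Omega)}
\newtheorem{teo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lema}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title[The exact penalization threshold for Bingham flows]{The Exact Penalization Threshold for incompressible Bingham flows}
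\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gonz\'alez-Andrade, L\'opez-Ord\'o\~nez and Merino stated that a large enough $L^1$--penalty on the divergence always reproduces the incompressible, Huber regularized Bingham flow. This statement cannot be proved at full strength, because it is false. We prove in a few lines that the penalty is exact if and only if its parameter is at least half the oscillation of the pressure. The oscillation is infinite for some square integrable force on every domain, and for some smooth force on a domain with a reentrant corner. It is finite on smooth planar domains for all forces in $L^m$, $m>2$. We also correct the accompanying convergence theorem.
\end{abstract}
\maketitle

\section{Introduction}
A numerical method for Bingham flow has to handle a nondifferentiable yield term and the incompressibility constraint. The first is usually treated by Augmented Lagrangian techniques \cite{Huilgol} or by smoothing, for instance of Huber type \cite{DlRG}. For the second, Gonz\'alez-Andrade, L\'opez-Ord\'o\~nez and Merino \cite{GLM} proposed adding $\sigma\|\Div\bu\|_{L^1}$ to the regularized energy. Their main result \cite[Th.~1]{GLM} makes two assertions:
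\begin{itemize}
\item[(A1)] the incompressible flow minimizes the penalized energy;
\item[(A2)] for all sufficiently large $\sigma$, the minimizer of the penalized energy is divergence--free, and so equals the incompressible flow.
\end{itemize}
All references to \cite{GLM} concern the preprint of October 2020. We have not consulted the later journal version on bi-viscous fluids.

Both assertions are false in this generality. The argument for (A1) applies the minimality of the incompressible flow to fields that are not divergence--free. The argument for (A2) chooses $\sigma$ above a quantity that depends on the penalized minimizer, and hence on $\sigma$.

In this paper we replace them by an equivalence. Theorem \ref{teo:main} says that the penalization is exact precisely when $2\sigma$ is at least the oscillation of the pressure. It therefore gives (A1) and (A2) in every case in which they are true, with the best constant. Its proof consists of one directional derivative and one test function, and it needs no subdifferential calculus. Counterexamples follow at once from a fluid at rest.

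The principle behind this proof is classical. Exact penalties go back to Eremin and Zangwill, and their relation to the dual norm of a Lagrange multiplier is developed by Bertsekas \cite{Bertsekas}, Han and Mangasarian \cite{HM} and Burke \cite{Burke}. A general formula for the least exact parameter is in \cite[Th.~2.3]{Dolgopolik}. Also, \cite[Sec.~4.2]{GLM} already identifies the pressure with a bounded subgradient, but as a consequence of (A2). Our contribution is to see that boundedness is a restriction on the data, to compute the threshold, and to exhibit data for which it is finite and data for which it is not. We do not decide whether smooth forces always give a finite threshold on convex polygons or on smooth three--dimensional domains.

The article is arranged as follows. Section 2 sets up the problem. Section 3 contains the corrected theorem and the first counterexamples, and it depends on nothing that comes later. Section 4 examines the boundedness of the pressure for more regular forces. Section 5 treats the convergence theorem \cite[Th.~4]{GLM}. Two estimates used in Section 4 are proved in the Appendix.

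\subsection{Preliminaries}
Let $\Omega\subset\mathbb{R}^n$, $n=2,3$, be a bounded connected Lipschitz domain. We write $(\cdot,\cdot)$ for the integral over $\Omega$ of a scalar, Euclidean or Frobenius product, and $L_0^2(\Omega)$ for the $L^2$--functions of mean zero. Bold letters denote spaces of vector fields, and $\mathbb{L}^s$ consists of the symmetric matrices with entries in $L^s(\Omega)$. We set
\[
\E\bv=\tfrac12(\nabla\bv+\nabla\bv^\top),\qquad \|\bv\|=\|\E\bv\|_{\mathbb{L}^2},\qquad V=\{\bv\in\HH:\Div\bv=0\}.
\]
Integration by parts gives $(\nabla\bu,\nabla\bv^\top)=(\Div\bu,\Div\bv)$ on $\HH$. Hence
\begin{equation}\label{eq:korn}
2(\E\bu,\E\bv)=(\nabla\bu,\nabla\bv)+(\Div\bu,\Div\bv),\qquad \|\Div\bv\|_{L^2}\le\|\bv\|,
\end{equation}
and $\|\cdot\|$ is an equivalent norm on $\HH$. Like \cite{GLM}, we use the standard fact that
\begin{equation}\label{eq:onto}
\Div:\HH\to L_0^2(\Omega)\ \text{ is onto,}
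\end{equation}
see \cite[Th.~6.14-1]{Ciarlet}.

\section{The regularized Bingham flow as a constrained problem}
Fix $\mu,g,\beta>0$ and $\ff\in\mathbf{L}^2(\Omega)$. The Huber function is $\Psi(A)=\frac\beta2|A|^2$ if $|A|<g/\beta$, and $\Psi(A)=g|A|-\frac{g^2}{2\beta}$ otherwise. The flow problem is
\begin{equation}\label{eq:B}
\min_{\bu\in V}\ J(\bu):=\mu\|\bu\|^2+\int_\Omega\Psi(\E\bu)\,dx-(\ff,\bu).\tag{B}
\end{equation}
The function $\Psi$ is convex, and its gradient $\Theta(A)=g\beta A/\max(g,\beta|A|)$ is the projection of $\beta A$ onto the ball of radius $g$. Thus $|\Theta|\le g$ and $\Theta$ is $\beta$--Lipschitz. With $S(A)=2\mu A+\Theta(A)$ and $M=2\mu+\beta$, we obtain $\langle J'(\bu),\bv\rangle=(S(\E\bu),\E\bv)-(\ff,\bv)$ and
\begin{equation}\label{eq:quad}
\mu\|\bv\|^2\le J(\bu+\bv)-J(\bu)-\langle J'(\bu),\bv\rangle\le\tfrac M2\|\bv\|^2 .
\end{equation}

Being continuous and strongly convex, $J$ has a unique minimizer on each closed subspace. Let $\ut$ be the solution of \eqref{eq:B}. The functional $J'(\ut)$ vanishes on $V$, the kernel of $\Div$. By \eqref{eq:onto} and the open mapping theorem, there is a unique $p\in L^2_0(\Omega)$, the \emph{pressure}, such that
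\begin{equation}\label{eq:p}
\langle J'(\ut),\bv\rangle=(p,\Div\bv),\quad\forall\,\bv\in\HH.
\end{equation}
This is the multiplier called $\lambda$ in \cite{GLM}.

\section{Exact Penalization and its Threshold}
For $\sigma>0$, the penalized problem is
\begin{equation}\label{eq:EP}
\min_{\bu\in\HH}\ J_\sigma(\bu):=J(\bu)+\sigma\|\Div\bu\|_{L^1}.\tag{EP}
\end{equation}
Its cost is also continuous and strongly convex, so it has a unique solution $\us$.

\begin{teo}\label{teo:main}
Let $\sigma_0:=\frac12(\esssup p-\essinf p)\in[0,\infty]$. For every $\sigma>0$,
\[
\Div\us=0\quad\Longleftrightarrow\quad\us=\ut\quad\Longleftrightarrow\quad\sigma\ge\sigma_0 .
\]
In particular, {\rm(A2)} holds if and only if $p\in L^\infty(\Omega)$.
\end{teo}
\begin{proof}
The first equivalence holds because $J_\sigma=J$ on $V$. By \eqref{eq:p} and $\Div\ut=0$, the one--sided derivative of $J_\sigma$ at $\ut$ in the direction $-\bv$ is $\sigma\|\Div\bv\|_{L^1}-(p,\Div\bv)$. A point minimizes a convex function exactly when all its directional derivatives are nonnegative. So, by \eqref{eq:onto}, $\us=\ut$ if and only if
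\begin{equation}\label{eq:test}
(p,q)\le\sigma\|q\|_{L^1},\quad\forall\,q\in L^2_0(\Omega).
\end{equation}

If $\sigma\ge\sigma_0$, then $|p-c|\le\sigma$ a.e.\ for some constant $c$, and \eqref{eq:test} follows from $(p,q)=(p-c,q)$.

Conversely, assume \eqref{eq:test}. For $a<\esssup p$ and $b>\essinf p$, the sets $A=\{p>a\}$ and $B=\{p<b\}$ have positive measure. The choice $q=\mathbf{1}_A/|A|-\mathbf{1}_B/|B|$ gives $a-b\le(p,q)\le2\sigma$. Hence $\sigma_0\le\sigma$.
\end{proof}

\begin{coro}\label{cor:false}
For all $\Omega,\mu,g,\beta$, there is a force $\ff\in\mathbf{L}^n(\Omega)\subset\mathbf{L}^2(\Omega)$ such that $\Div\us\neq0$ for every $\sigma>0$. For this force, {\rm(A1)} and {\rm(A2)} both fail.
\end{coro}
\begin{proof}
Let $\ff=\nabla\phi$ with $\phi\in H^1(\Omega)$. Then $\langle J'(0),\bv\rangle=(\phi,\Div\bv)$, so $\ut=0$ and $p-\phi$ is constant. Now fix $x_0\in\Omega$, put $r=|x-x_0|$ and $R=3\operatorname{diam}\Omega$, and take $\phi=\log\log(R/r)$. This function is unbounded, while $|\nabla\phi|=1/(r\log(R/r))$ lies in $L^n(\Omega)$. Thus $\sigma_0=\infty$.
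\end{proof}

\begin{remark}
The value $|\Omega|^{-1/2}\|p\|_{L^2}$, proposed in \cite[Rem.~2]{GLM} as an estimate of the threshold, is only a lower bound. Indeed, $\|p\|_{L^2}=\min_c\|p-c\|_{L^2}\le|\Omega|^{1/2}\sigma_0$. On the unit square with $\ff=(1,0)$ we have $p=x_1-\frac12$. The estimate is then $1/\sqrt{12}$, whereas $\sigma_0=1/2$.
\end{remark}

\subsection{Penalization with Arbitrary Data}
Three variants of (A2) need no assumption on the pressure. The last one covers conforming finite element computations.

\begin{prop}\label{prop:variants}
Let $\ff\in\mathbf{L}^2(\Omega)$ be arbitrary.
\begin{itemize}
\item[(i)] For every $c\in\mathbb{R}$, $\mu\|\us-\ut\|\le\|(|p-c|-\sigma)_+\|_{L^2}$. In particular, $\us\to\ut$ in $\HH$ as $\sigma\to\infty$.
\item[(ii)] The field $\ut$ minimizes $J(\bu)+\sigma\|\Div\bu\|_{L^2}$ on $\HH$ if and only if $\sigma\ge\|p\|_{L^2}$.
\item[(iii)] For each finite--dimensional subspace $X\subset\HH$ there is $\sigma_X\in[0,\infty)$ such that the minimizer of $J_\sigma$ on $X$ equals the minimizer of $J$ on $X\cap V$ if and only if $\sigma\ge\sigma_X$. If $X_1\subset X_2\subset\cdots$ have dense union, then $\liminf_j\sigma_{X_j}\ge\sigma_0$.
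\end{itemize}
\end{prop}
\begin{proof}
(i) Put $\bv=\us-\ut$. From \eqref{eq:quad}, \eqref{eq:p}, $J_\sigma(\us)\le J(\ut)$ and \eqref{eq:korn},
\[
\mu\|\bv\|^2\le-\sigma\|\Div\bv\|_{L^1}-(p-c,\Div\bv)\le\|(|p-c|-\sigma)_+\|_{L^2}\|\bv\|.
\]

(ii) The criterion \eqref{eq:test} becomes $(p,q)\le\sigma\|q\|_{L^2}$ for all $q\in L_0^2(\Omega)$, that is, $\|p\|_{L^2}\le\sigma$.

(iii) At the minimizer of $J$ on $X\cap V$, the restriction of $J'$ to $X$ has the form $\ell\circ\Div$, with $\ell$ linear on the finite--dimensional space $\Div X$. The criterion becomes $\ell(q)\le\sigma\|q\|_{L^1}$ on that space, so $\sigma_X$ is the norm of $\ell$. If $\sigma\ge\sigma_{X_j}$ for infinitely many $j$, then $\min J_\sigma=\lim_j\min_{X_j}J_\sigma\ge J(\ut)$. Hence $\us=\ut$, and $\sigma\ge\sigma_0$.
\end{proof}

\section{Boundedness of the fluid's pressure}
No class of forces is specified in \cite{GLM}, so one may ask whether (A2) holds for forces more regular than the one in Corollary \ref{cor:false}. In the plane, the answer depends on the boundary. In this section $n=2$, $\bu=\ut$ and $\nabla^\perp=(-\partial_2,\partial_1)$.

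\subsection{Pressure in a Smooth Domain}
Kaplick\'y, M\'alek and Star\'a \cite{KMS} proved $C^{1,\alpha}$--regularity for planar flows of power--law type. We follow the same general scheme, a Meyers estimate combined with tangential difference quotients. We give the proof because $S$ is only Lipschitz.

\begin{teo}\label{teo:smooth}
Let $\partial\Omega$ be of class $C^\infty$ and $\ff\in\mathbf{L}^m(\Omega)$ with $2<m<\infty$. Then $p\in L^\infty(\Omega)$, and so {\rm(A2)} holds.
\end{teo}
By Corollary \ref{cor:false}, the exponent $m=2$ cannot be included.
\begin{proof}
The stress $T=S(\E\bu)-pI$ satisfies $-\Div T=\ff$. Let $s\in(2,m]$ be given by Lemma \ref{lem:meyers} of the Appendix. Applied to $(\bu,p)$ and $(0,0)$, that lemma shows that $\bu\in\mathbf{W}^{1,s}$ and $T\in\mathbb{L}^s$.

Fix $\chi\in C^\infty(\overline\Omega)$ vanishing on $\partial\Omega$, and put $N=\nabla\chi$ and $\xi=\nabla^\perp\chi$. The field $\xi$ is divergence--free and tangent to $\partial\Omega$, so its flow $\Phi_t$ consists of area preserving diffeomorphisms of $\overline\Omega$. Therefore $p\circ\Phi_t\in L^2_0(\Omega)$, and the Piola transform $\bu_t=(\nabla\Phi_t)^{-1}(\bu\circ\Phi_t)$ belongs to $V$. Since $\Phi_t=\mathrm{id}+O(t)$ in $C^2(\overline\Omega)$ and $S$ is Lipschitz,
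\begin{equation}\label{eq:flow}
\nabla\bu_t=(\nabla\bu)\circ\Phi_t+O(t),\qquad S(\E\bu_t)-(p\circ\Phi_t)I=T\circ\Phi_t+O(t)\qquad\text{in }L^s.
\end{equation}
Let $\bv\in\mathbf{C}_c^\infty(\Omega)$ with $\|\nabla\bv\|_{L^{s'}}\le1$, where $s'=s/(s-1)$. A change of variables and the bound $\|\bv\circ\Phi_{-t}-\bv\|_{L^{s'}}\le|t|\,\|\xi\|_{L^\infty}$ give, uniformly in $\bv$,
\begin{align*}
(T\circ\Phi_t,\nabla\bv)&=(T,\nabla(\bv\circ\Phi_{-t}))+O(t)\\
&=(\ff,\bv\circ\Phi_{-t})+O(t)=(T,\nabla\bv)+O(t).
\end{align*}
We apply Lemma \ref{lem:meyers} to $(\bu_t,p\circ\Phi_t)$ and $(\bu,p)$. Together with \eqref{eq:flow}, it shows that $(\nabla\bu)\circ\Phi_t-\nabla\bu$ and $T\circ\Phi_t-T$ are $O(t)$ in $L^s$. Dividing by $t$ and passing to weak limits, we find that the distributions $\partial_\xi\nabla\bu$ and $\partial_\xi T$ lie in $L^s$, where $\partial_\xi=\xi\cdot\nabla$. In particular, $\partial_\xi\bu\in\mathbf{W}^{1,s}\subset\mathbf{L}^\infty$.

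Next, the identity $|N|^2\nabla=\xi\,\partial_\xi+N\partial_N$ gives $(\partial_NT)N=-|N|^2\ff-(\partial_\xi T)\xi\in\mathbf{L}^s$. Thus $\partial_\xi(TN)$ and $\partial_N(TN)$ both lie in $\mathbf{L}^s$, and the same identity yields $|N|^2TN\in\mathbf{W}^{1,s}\subset\mathbf{L}^\infty$.

Finally, $S(\E\bu)=\kappa\,\E\bu$ with a scalar function $0<\kappa\le M$. Since $\Div\bu=0$, we have $N\cdot(\E\bu)N=-\xi\cdot(\E\bu)\xi=-\xi\cdot\partial_\xi\bu$. Consequently,
\[
|N|^2p=-\kappa\,\xi\cdot\partial_\xi\bu-N\cdot TN,
\]
and $|N|^4p$ is bounded. For each point of $\overline\Omega$ we can choose $\chi$ with $N\ne0$ there. By compactness, $p$ is bounded.
\end{proof}

\subsection{Pressure at a Reentrant Corner}
On the Lipschitz domains allowed in \cite{GLM}, no smoothness assumption on the force can save (A2). We use the classical dual singular function of the Stokes system; see \cite{Dauge} for the linear corner theory. The yield term enters only through the bound $|\Theta|\le g$.

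\begin{teo}\label{teo:corner}
Let $\Omega=\{0<r<1,\ |\theta|<3\pi/4\}$ in polar coordinates. For every $g>0$ there is $\ff\in\mathbf{C}_c^\infty(\Omega)$ such that $p\notin L^\infty(\Omega)$ for all $\mu,\beta>0$. Hence $\Div\us\ne0$ for every $\sigma>0$.
\end{teo}
\begin{proof}
By the intermediate value theorem, $\sin(3\pi\lambda/2)=\lambda$ for some $\lambda\in(\frac12,\frac23)$. Put $a=3\pi/4$ and $\psi=r^{1-\lambda}\varphi(\theta)$, where
\[
\varphi(\theta)=\cos((1-\lambda)a)\cos((1+\lambda)\theta)-\cos((1+\lambda)a)\cos((1-\lambda)\theta).
\]
The function $\varphi$ is even and not identically zero, with $\varphi(a)=0$ and $\varphi'(a)=-\sin2\lambda a-\lambda\sin2a=0$. Moreover, $\Delta\psi$ is a multiple of the harmonic function $r^{-1-\lambda}\cos((1+\lambda)\theta)$. So $\Delta\nabla^\perp\psi=\nabla Q$ for a multiple $Q$ of $r^{-1-\lambda}\sin((1+\lambda)\theta)$.

Let $\eta(r)$ be smooth, equal to $1$ for $r\le\frac13$ and to $0$ for $r\ge\frac23$. The field $\bw=\nabla^\perp(\eta\psi)$ is divergence--free, vanishes on $\partial\Omega\setminus\{0\}$, and satisfies
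\begin{equation}\label{eq:w}
|\nabla\bw|+|\bw|/r+|\eta Q|\le Cr^{-1-\lambda}.
\end{equation}
The field $\bh=-\Delta\bw+\nabla(\eta Q)$ vanishes near the corner and is therefore bounded. Let $\bz\in V$ solve $(\nabla\bz,\nabla\bv)=(\bh,\bv)$ for all $\bv\in V$, and put $\bW=\bw-\bz\in\mathbf{W}^{1,1}(\Omega)$. Near the corner, $\nabla\bw$ is nonzero and homogeneous of degree $-1-\lambda$, so it is not in $L^2$. Thus $\bW\neq0$, and we can choose $\ff\in\mathbf{C}_c^\infty(\Omega)$ with
\begin{equation}\label{eq:f}
(\ff,\bW)>g\|\nabla\bW\|_{L^1}.
\end{equation}

Suppose that the corresponding pressure is bounded. By \eqref{eq:korn} and \eqref{eq:p},
\begin{equation}\label{eq:laplace}
\mu(\nabla\bu,\nabla\bv)=(\ff,\bv)+(F,\nabla\bv),\quad\forall\,\bv\in\HH,
\end{equation}
with the bounded matrix $F=pI-\Theta(\E\bu)$. Lemma \ref{lem:weight} of the Appendix, with $\lambda<\tau<\frac23$, and the Cauchy--Schwarz inequality give
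\begin{equation}\label{eq:dom}
r^{-1-\lambda}\,(1+|\nabla\bu|+|\bu|/r)\in L^1(\Omega).
\end{equation}
Let $\zeta_\varepsilon=1-\eta(r/\varepsilon)$, so that $|\nabla\zeta_\varepsilon|\le C/r$. Test \eqref{eq:laplace} with $\zeta_\varepsilon\bw-\bz$, and test the definition of $\bh$ with $\zeta_\varepsilon\bu$. By \eqref{eq:w} and \eqref{eq:dom}, dominated convergence applies as $\varepsilon\to0$. Since $\Div\bW=\Div\bu=0$, the limits are
\[
\mu(\nabla\bu,\nabla\bW)=(\ff,\bW)-(\Theta(\E\bu),\nabla\bW),\qquad(\nabla\bw,\nabla\bu)=(\bh,\bu).
\]
As $(\bh,\bu)=(\nabla\bz,\nabla\bu)$, the second identity says that $(\nabla\bu,\nabla\bW)=0$. The first one then gives $(\ff,\bW)\le g\|\nabla\bW\|_{L^1}$, which contradicts \eqref{eq:f}.
\end{proof}

\section{Convergence Analysis}
Algorithm 2 of \cite{GLM} computes its direction at the iterate $\bu_k$ from the symmetric form
\[
a_k(\bw,\bv)=2\mu(\E\bw,\E\bv)+(K_k\E\bw,\E\bv)+\gamma\int_{\{|\Div\bu_k|<\sigma/\gamma\}}\Div\bw\,\Div\bv\,dx,
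\]
where $\gamma>0$. Here $K_k=\beta\,\mathrm{Id}$ where $\beta|\E\bu_k|<g$. Elsewhere, $K_k$ is $g/|\E\bu_k|$ times the orthogonal projection onto $(\E\bu_k)^\perp$. Thus $0\le K_k\le\beta$, and
\begin{equation}\label{eq:ak}
2\mu\|\bv\|^2\le a_k(\bv,\bv)\le\Lambda\|\bv\|^2,\qquad\Lambda:=M+\gamma.
\end{equation}

We run the iteration in a closed subspace $X\subset\HH$, starting from $\bu_0\in X$. Let $\bw_k\in X$ solve $a_k(\bw_k,\bv)=-\langle J'(\bu_k),\bv\rangle$ for all $\bv\in X$, and let $d_k$ be the norm of $J'(\bu_k)$ on $X$. Set $\bu_{k+1}=\bu_k+\alpha_k\bw_k$. The step $\alpha_k$ is found by backtracking from $1$, with reduction factors in $[c_l,c_u]\subset(0,1)$, until
\begin{equation}\label{eq:decrease}
J(\bu_k+\alpha\bw_k)\le J(\bu_k)-c_1\alpha\,d_k^2,
\end{equation}
where $0<c_1\le1/(2\Lambda)$ is fixed. For $X=\HH$ this is the algorithm of \cite{GLM}, with the decrease condition on $J$ used in its analysis \cite[Lem.~7]{GLM}, written in an equivalent norm. For $X=V$ the directions are exactly divergence--free, which is the property assumed in the proof of \cite[Th.~4]{GLM}. Polyak's classical argument \cite{Polyak} covers both cases.

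\begin{teo}\label{teo:conv}
Let $\bu_X$ minimize $J$ on $X$, and let $\delta=8\mu^2c_1c_l/M\in(0,1)$. Then
\[
\mu\|\bu_k-\bu_X\|^2\le(1-\delta)^k\,\big(J(\bu_0)-J(\bu_X)\big).
\]
For $X=V$, the limit is $\ut$, and it solves \eqref{eq:EP} if and only if $\sigma\ge\sigma_0$. For $X=\HH$, the limit solves \eqref{eq:EP} if and only if $p=0$.
\end{teo}
\begin{proof}
By \eqref{eq:ak} and the Cauchy--Schwarz inequality, $d_k^2\le\Lambda\,a_k(\bw_k,\bw_k)$. For $0<\alpha\le2\mu/M$, \eqref{eq:quad} and \eqref{eq:ak} give
\[
J(\bu_k+\alpha\bw_k)-J(\bu_k)\le-\tfrac\alpha2\,a_k(\bw_k,\bw_k)\le-c_1\alpha\,d_k^2.
\]
So the backtracking stops with $\alpha_k\ge2\mu c_l/M$. The lower bound in \eqref{eq:quad}, used at $\bu_X$ and at $\bu_k$, gives
\[
\mu\|\bu_k-\bu_X\|^2\le J(\bu_k)-J(\bu_X)\le\max_{t\ge0}\,(d_kt-\mu t^2)=\frac{d_k^2}{4\mu}.
\]
By \eqref{eq:decrease}, each step therefore multiplies $J(\bu_k)-J(\bu_X)$ by at most $1-\delta$. This proves the estimate.

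The statement for $X=V$ is Theorem \ref{teo:main}. Let $X=\HH$, so that $J'(\bu_X)=0$. If $\bu_X=\us$, then
\[
0=\frac{d}{dt}J_\sigma(t\bu_X)\Big|_{t=1}=\sigma\|\Div\bu_X\|_{L^1}.
\]
Hence $\bu_X=\ut$, and $p=0$ by \eqref{eq:p}. Conversely, if $p=0$, then $J'(\ut)=0$ and $\sigma_0=0$, so $\bu_X=\ut=\us$.
\end{proof}

Thus, for finite $\gamma$ and the step rule \eqref{eq:decrease}, the conclusion of \cite[Th.~4]{GLM} holds only when the pressure vanishes. With divergence--free directions, the iterates converge linearly to the incompressible flow for all data.

\section{Appendix}
We recall the $L^s$--estimate for the linear Stokes system \cite{Cattabriga}, \cite[Th.~IV.6.1]{Galdi}. Let $\partial\Omega$ be smooth, $2\le s<\infty$ and $R\in\mathbf{W}^{-1,s}(\Omega)$. Then the unique pair $(\bz_R,q_R)\in V\times L^2_0(\Omega)$ with $-\Div(\E\bz_R-q_RI)=R$ satisfies
\begin{equation}\label{eq:stokes}
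\|\bz_R\|_{W^{1,s}}+\|q_R\|_{L^s}\le C(s,\Omega)\|R\|_{W^{-1,s}}.
\end{equation}
The first lemma extends this to the nonlinear stress by the perturbation argument of Meyers \cite{Meyers} and Gr\"oger \cite{Groger}.

\begin{lema}\label{lem:meyers}
Let $\partial\Omega$ be smooth and $2<m<\infty$. There are $s\in(2,m]$ and $C>0$ with the following property. Let $(\bu_i,p_i)\in V\times L_0^2(\Omega)$ and $T_i=S(\E\bu_i)-p_iI$ for $i=1,2$. If $R=-\Div(T_1-T_2)$ lies in $\mathbf{W}^{-1,s}(\Omega)$, then
\[
\|\bu_1-\bu_2\|_{W^{1,s}}+\|p_1-p_2\|_{L^s}\le C\|R\|_{W^{-1,s}}.
\]
\end{lema}
\begin{proof}
Let $P$ be the orthogonal projection of $\mathbb{L}^2$ onto $\E V$. Since $PF=\E\bz_{-\Div F}$, estimate \eqref{eq:stokes} shows that $P$ is bounded on $\mathbb{L}^m$. Its norm on $\mathbb{L}^2$ is $1$. By the Riesz--Thorin theorem, its norm on $\mathbb{L}^s$ is less than $M/\beta$ for some $s\in(2,m]$.

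Put $\bz=\bu_1-\bu_2$. The identity minus the projection onto a ball is nonexpansive, so the map $A\mapsto S(A)-MA=\Theta(A)-\beta A$ is $\beta$--Lipschitz. Hence
\[
S(\E\bu_1)-S(\E\bu_2)=M(\E\bz+H),\qquad|H|\le(\beta/M)|\E\bz|.
\]
Define $BA=H\,(\E\bz:A)/|\E\bz|^2$, with $B=0$ where $\E\bz=0$. Then $B(x)$ is linear, has norm at most $\beta/M$, and $H=B\E\bz$. Testing the definition of $R$ with $V$ gives $(\mathrm{Id}+PB)\E\bz=\E\bz_R/M$. The Neumann series for $(\mathrm{Id}+PB)^{-1}$ converges on both $\mathbb{L}^2$ and $\mathbb{L}^s$, so $\|\E\bz\|_{L^s}\le C\|R\|_{W^{-1,s}}$. Finally, $(\bz,(p_1-p_2)/M)$ solves the Stokes system with datum $R/M+\Div H$, and \eqref{eq:stokes} gives the claim.
\end{proof}

The second lemma is a weighted estimate in the manner of Agmon \cite{Agmon}.

\begin{lema}\label{lem:weight}
Let $\Omega$ be the sector of Theorem \ref{teo:corner}, and let $\bu\in\HH$ satisfy \eqref{eq:laplace} with $\ff$ and $F$ bounded. Then $r^{-\tau}(|\nabla\bu|+|\bu|/r)\in L^2(\Omega)$ for $0<\tau<\frac23$.
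\end{lema}
\begin{proof}
Wirtinger's inequality on arcs of opening $3\pi/2$ gives $\|\by/r\|_{L^2}\le\frac32\|\nabla\by\|_{L^2}$ for $\by\in\HH$. Take $\by=\rho\bu$ with $\rho=(r+\varepsilon)^{-\tau}$, so that $|\nabla\rho|\le\tau\rho/r$. Pointwise,
\[
|\nabla\by|^2=\nabla\bu:\nabla(\rho\by)+|\nabla\rho|^2|\bu|^2,\qquad|\rho\by|+|\nabla(\rho\by)|\le\rho\,(|\nabla\by|+2|\by|/r).
\]
Using \eqref{eq:laplace} with $\bv=\rho\by$, we obtain
\[
\big(1-\tfrac94\tau^2\big)\|\nabla\by\|_{L^2}^2\le(\nabla\bu,\nabla(\rho\by))\le C\|r^{-\tau}\|_{L^2}\|\nabla\by\|_{L^2},
\]
with $C$ independent of $\varepsilon$. Therefore $\rho(|\nabla\bu|+|\bu|/r)\le|\nabla\by|+2|\by|/r$ stays bounded in $L^2(\Omega)$ as $\varepsilon\to0$. Monotone convergence finishes the proof.
\end{proof}

\end{document}
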